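\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\E{\mathbb E}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{The trimmed Hill estimator: a short proof of the uniform expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattacharya, Kallitsis and Stoev showed that, under a second order condition, the trimmed Hill estimator differs from its ideal Pareto counterpart by an asymptotically deterministic bias, uniformly over all trimming levels of order $o(k)$. We give a short proof of this theorem in its full generality. The difference is a rescaled Winsorized mean of conditionally independent variables, and one application of the Cauchy--Schwarz inequality removes the Winsorization at all levels at once. The proof needs no uniform second order approximation, no strong laws for ratios of gamma variables and no case distinctions. Its only input from the theory of regular variation is the uniform convergence theorem.
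\end{abstract}

\section{Introduction}

Inference on a heavy tail rests on the few largest observations, so it is easily spoiled when some of them are unreliable. Trimming protects against this. Since the amount of trimming is usually chosen from the data, one needs asymptotic results that hold for many trimming levels simultaneously.

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $X_{(1,n)}\le\cdots\le X_{(n,n)}$ be their order statistics. We assume that
\begin{equation}\label{e:model}
Q(t):=\inf\{x:F(x)\ge 1-1/t\}=t^{\xi}L(t),\qquad t>1,
\end{equation}
where $\xi>0$ is the {\em tail index} and $L$ is slowly varying at infinity. Bhattacharya, Kallitsis and Stoev \cite{BKS} introduced the {\em trimmed Hill estimator}
\begin{equation}\label{e:trim}
\widehat\xi_{k_0,k}(n)=\frac{1}{k-k_0}\Bigg((k_0+1)\log\frac{X_{(n-k_0,n)}}{X_{(n-k,n)}}
+\sum_{i=k_0+2}^{k}\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\Bigg),\quad 0\le k_0<k<n,
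\end{equation}
which ignores the $k_0$ largest observations and reduces to the estimator of Hill \cite{Hill} when $k_0=0$. Their main asymptotic result, Theorem 3.3 in \cite{BKS}, expands \eqref{e:trim} uniformly over $k_0<h$, where $h=o(k)$. Both the asymptotic normality of the estimator and the asymptotic analysis of their outlier test are built on it.

For $k_0=0$ the expansion is classical (see de Haan and Peng \cite{dHP}). That case can be treated by conditioning on the threshold, which turns the estimator into an average of independent terms; see Segers \cite{Segers}, Kevei {\em et al} \cite{KOV} and Bobbia {\em et al} \cite{BDV}. For $k_0>0$ this independence is lost. The proof in \cite{BKS} therefore approximates the remainder by an explicit statistic and evaluates that statistic for every $k_0$. The later version \cite[Theorem 3.5]{BKS2} takes a uniform second order inequality as its hypothesis. Bhattacharya and Beirlant \cite[Theorem 2.1]{BB} also start from such an inequality; their expansion covers all domains of attraction, but concerns a single sequence $k_0=o(k)$.

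The point of this note is that the trimmed remainders need not be evaluated at all. Once the remainder is divided by its order of magnitude, only a law of large numbers is at stake, and that is unaffected by changing $o(k)$ out of $k$ terms with a square integrable envelope. In Section \ref{sec:wins}, we write the remainder as a Winsorized mean and state the inequality that expresses this (Proposition \ref{p:max}). Section \ref{sec:asy} contains the theorem (Theorem \ref{t:main}), and Section \ref{sec:disc} compares the argument with earlier ones. All proofs, including those of two classical lemmas, are in Section \ref{sec:app}.

\section{The Trimmed Hill Estimator as a Winsorized Mean}\label{sec:wins}

Throughout, $Z$ denotes a standard Pareto variable: $\P(Z>x)=1/x$ for $x\ge1$. As in \cite{BKS}, we take $X_i=Q(Y_i)$, where $Y_1,\dots,Y_n$ are independent copies of $Z$. Let $\widehat\xi^*_{k_0,k}(n)$ be the statistic \eqref{e:trim} computed from the exact Pareto sample $Y_1^\xi,\dots,Y_n^\xi$. The object of interest is the remainder
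$$
R_{k_0,k}(n):=\widehat\xi_{k_0,k}(n)-\widehat\xi^*_{k_0,k}(n).
$$

Denote the threshold and the relative excesses by
$$
T:=Y_{(n-k,n)},\qquad V_i:=Y_{(n-i+1,n)}/T,\quad i=1,\dots,k,
$$
so that $V_1\ge\cdots\ge V_k\ge1$. For a function $\varphi$ on $[1,\infty)$, define the {\em Winsorized mean}
\begin{equation}\label{e:M}
M_{k_0}(\varphi):=\frac1k\sum_{i=1}^k\varphi\big(\min(V_i,V_{k_0+1})\big)
=\frac1k\Big((k_0+1)\varphi(V_{k_0+1})+\sum_{i=k_0+2}^k\varphi(V_i)\Big).
\end{equation}
Since $Q$ is nondecreasing,
$$
\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}=\xi\log V_i+\log\frac{L(TV_i)}{L(T)}.
$$
Comparing \eqref{e:trim} with \eqref{e:M}, we obtain
\begin{equation}\label{e:rep}
\widehat\xi^*_{k_0,k}(n)=\frac{k\,\xi}{k-k_0}\,M_{k_0}(\log),\qquad
R_{k_0,k}(n)=\frac{k}{k-k_0}\,M_{k_0}\Big(\log\frac{L(T\,\cdot\,)}{L(T)}\Big).
\end{equation}
These formulas are understood on the event $\{Q(T)>0\}$, whose probability tends to one in the regime considered below.

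The next inequality supplies all the uniformity in $k_0$ that we need.

\begin{proposition}\label{p:max}
Let $\varphi$ be measurable, with $|\varphi(x)|\le Cx^{1/4}$ for all $x\ge1$. Then, for $1\le h\le k$,
\begin{equation}\label{e:max}
\E\max_{0\le k_0<h}\big|M_{k_0}(\varphi)-\E\varphi(Z)\big|\le 5C\sqrt{h/k}.
\end{equation}
\end{proposition}

\noindent See Section \ref{sec:pf2} for the proof.

\section{Asymptotic Properties}\label{sec:asy}

We work under the second order condition of \cite{BKS}, taken there from Beirlant {\em et al} \cite{BDGS}: for each fixed $x>1$,
\begin{equation}\label{e:SO}
\frac{L(tx)}{L(t)}=1+c\,g(t)\int_1^x\nu^{-\rho-1}d\nu+o(g(t)),\qquad t\to\infty.
\end{equation}
Here $c\in\mathbb R$, $\rho\ge0$, and $g$ is positive and regularly varying with index $-\rho$.

\begin{theorem}\label{t:main}
Assume \eqref{e:model} and \eqref{e:SO}. Let $k\to\infty$, $k/n\to0$ and $h=o(k)$ as $n\to\infty$. Then
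\begin{equation}\label{e:main}
\max_{0\le k_0<h}\bigg|\frac{R_{k_0,k}(n)}{g(n/k)}-\frac{c}{1+\rho}\bigg|\toP0.
\end{equation}
In particular, if $k^\delta g(n/k)\to A\in[0,\infty)$ for some $\delta>0$, then
\begin{equation}\label{e:BKS}
k^\delta\max_{0\le k_0<h}\bigg|\widehat\xi_{k_0,k}(n)-\widehat\xi^*_{k_0,k}(n)-\frac{cAk^{-\delta}}{1+\rho}\bigg|\toP0.
\end{equation}
\end{theorem}

\begin{corollary}\label{c:clt}
Assume \eqref{e:model} and \eqref{e:SO}. If $k\to\infty$, $k/n\to0$, $k_0=o(k)$ and $\sqrt k\,g(n/k)\to A\in[0,\infty)$, then $\sqrt k\,(\widehat\xi_{k_0,k}(n)-\xi)$ converges in distribution to $N\big(cA/(1+\rho),\xi^2\big)$.
\end{corollary}

\noindent Both results are proved in Section \ref{sec:pf3}.

\begin{remark}
Relation \eqref{e:BKS} is Theorem 3.3 of \cite{BKS}, and Corollary \ref{c:clt} is their Corollary 3.4. Relation \eqref{e:main} requires no link between $k$ and $g$. Passing through it also takes care of $A=0$, whereas the last step of the proof in \cite{BKS} uses $A/(k^\delta g(T))\toP1$, which needs $A>0$.
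\end{remark}

\section{Discussion}\label{sec:disc}

The proof in \cite{BKS} has three stages. It imports from \cite[Lemma A.2]{BDGS} a form of \eqref{e:SO} whose error is controlled uniformly in $x$. It uses this to replace $R_{k_0,k}(n)$ by an explicit statistic (Lemma 8.8 there). It then evaluates that statistic (Lemma 8.7) through uniform strong laws for ratios of gamma variables (Lemmas 8.3 and 8.4), splitting the range of $k_0$ in two. Each stage distinguishes $\rho>0$ from $\rho=0$. One could instead start from the exponential representation of log-spacings \cite{BDGS} or, for asymptotic normality, from the Gaussian approximation of the tail quantile process \cite{Drees}. This moves the work into a finer theorem.

In the present proof, the first stage is replaced by a crude growth bound (Lemma \ref{l:env}), and the other two by Proposition \ref{p:max} and dominated convergence. Condition \eqref{e:SO} is used only pointwise. The form of its limit matters only in the integral \eqref{e:mean}, which identifies the constant $c/(1+\rho)$. The longer computation in \cite{BKS} also describes the remainder when $k_0$ is proportional to $k$. That range is not part of the theorem, and we do not treat it.

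The individual ingredients are known. Lemma \ref{l:order} is the standard fact behind conditioning on the threshold. Lemma \ref{l:env} is a Potter-type bound (compare \cite[Section 3.1]{BGT} and its use in \cite{KOV}), and we prove it by the classical argument that two sets of large measure must meet \cite[Section 1.2]{BGT}. The principle that altering a fraction $\varepsilon$ of a square integrable sample costs $O(\sqrt\varepsilon)$ is familiar in robust mean estimation (see, e.g., \cite{LM}). Our contribution is to apply this principle to the normalized remainder. For the estimator itself, an error of order $\sqrt{h/k}$ would be too large. For the remainder, it is multiplied by $g(n/k)$ and becomes negligible.

\section{Appendix}\label{sec:app}

\subsection{Auxiliary Lemmas}

We use the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}: if $g$ is regularly varying with index $-\rho$ (measurability being part of the definition), then, as $t\to\infty$,
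\begin{equation}\label{e:UCT}
g(tx)/g(t)\to x^{-\rho}\quad\text{uniformly for $x$ in compact subsets of }(0,\infty).
\end{equation}

\begin{lemma}\label{l:order}
The vector $(V_1,\dots,V_k)$ is independent of $T$ and is distributed as $k$ independent copies of $Z$ arranged in decreasing order. If $k\to\infty$, then $kT/n\toP1$.
\end{lemma}

\begin{proof}
The $k+1$ largest $Y_i$'s have joint density proportional to $(1-1/t)^{n-k-1}t^{-2}\prod_{i\le k}y_i^{-2}$ on $y_1>\cdots>y_k>t>1$. The substitution $y_i=tv_i$ turns this into
$$
(1-1/t)^{n-k-1}t^{-k-2}\cdot\prod_{i\le k}v_i^{-2},\qquad t>1,\quad v_1>\cdots>v_k>1.
$$
This proves the first claim and shows that $1/T$ is ${\rm Beta}(k+1,n-k)$. Its mean is $m=(k+1)/(n+1)\sim k/n$ and its variance is at most $m^2/(k+1)$, so Chebyshev's inequality gives the second claim.
\end{proof}

For $x\ge1$ and $t$ so large that $Q(t)>0$, put
$$
f_t(x):=\frac{1}{g(t)}\log\frac{L(tx)}{L(t)},\qquad f(x):=c\int_1^x\nu^{-\rho-1}d\nu.
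$$

\begin{lemma}\label{l:env}
Under \eqref{e:SO}, $f_t\to f$ pointwise as $t\to\infty$, and there are constants $C$ and $t_0$ such that
\begin{equation}\label{e:env}
|f_t(x)|\le Cx^{1/4},\qquad x\ge1,\quad t\ge t_0.
\end{equation}
\end{lemma}

\begin{proof}
The convergence follows from \eqref{e:SO}, since $L(tx)/L(t)\to1$ and $\log r\sim r-1$ as $r\to1$. In particular, $f_t(Z)\to f(Z)$ in probability. By this and \eqref{e:UCT}, there are $K$ and $t_0$ such that, for all $t\ge t_0$,
$$
\P(|f_t(Z)|>K)<\frac1{17}\qquad\text{and}\qquad\sup_{1\le x\le16}g(tx)\le2g(t).
$$
Let $t\ge t_0$ and $1\le x\le16$. The density of $xZ$ is at most $16$ times that of $Z$, so
$$
\P(|f_t(xZ)|>K)+\P(|f_{tx}(Z)|>K)<\frac{16}{17}+\frac1{17}=1.
$$
Hence some $z\ge1$ satisfies both $|f_t(xz)|\le K$ and $|f_{tx}(z)|\le K$, and therefore
$$
|f_t(x)|=\Big|f_t(xz)-\frac{g(tx)}{g(t)}f_{tx}(z)\Big|\le3K.
$$
For $16^m\le x<16^{m+1}$, add up the increments of $\log L$ along $t,16t,\dots,16^mt,xt$ to get
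\[
|f_t(x)|\le3K\sum_{j=0}^m\frac{g(16^jt)}{g(t)}\le3K\sum_{j=0}^m2^j\le6Kx^{1/4}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:wins}}\label{sec:pf2}

\begin{proof}[{\bf Proof of Proposition \ref{p:max}}]
The sums defining $M_{k_0}(\varphi)$ and $M_0(\varphi)$ differ only in the terms $i\le k_0$, and both versions of the $i$th term are at most $CV_i^{1/4}$ in absolute value. By the Cauchy--Schwarz inequality, for all $k_0<h$,
\begin{equation}\label{e:CS}
|M_{k_0}(\varphi)-M_0(\varphi)|\le\frac{2C}{k}\sum_{i=1}^{k_0}V_i^{1/4}
\le2C\sqrt{\frac hk}\,\Big(\frac1k\sum_{i=1}^kV_i^{1/2}\Big)^{1/2}.
\end{equation}
The right side does not involve $k_0$. Both it and $M_0(\varphi)$ are symmetric in the $V_i$'s, so by Lemma \ref{l:order} we may compute their moments with independent copies of $Z$ in place of the $V_i$'s. Since $\E Z^{1/2}=2$, Jensen's inequality bounds the mean of the right side of \eqref{e:CS} by $2C\sqrt{2h/k}$, while $M_0(\varphi)$ has mean $\E\varphi(Z)$ and variance at most $2C^2/k$. The left side of \eqref{e:max} is thus at most $2C\sqrt{2h/k}+C\sqrt{2/k}\le5C\sqrt{h/k}$.
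\end{proof}

\subsection{Proofs for Section \ref{sec:asy}}\label{sec:pf3}

\begin{proof}[{\bf Proof of Theorem \ref{t:main}}]
We may assume $1\le h\le k$. By Lemma \ref{l:env}, dominated convergence and Fubini's theorem, as $t\to\infty$,
\begin{equation}\label{e:mean}
\mu(t):=\E f_t(Z)\to\E f(Z)=c\int_1^\infty\nu^{-\rho-1}\,\P(Z>\nu)\,d\nu=\frac{c}{1+\rho}.
\end{equation}
Since $T$ is independent of the $V_i$'s, we may condition on $T=t\ge t_0$ and apply Proposition \ref{p:max} to $\varphi=f_t$, which satisfies \eqref{e:env}. This gives
$$
\E\Big[\mathbf 1_{\{T\ge t_0\}}\max_{0\le k_0<h}|M_{k_0}(f_T)-\mu(T)|\Big]\le5C\sqrt{h/k}\to0.
$$
By Lemma \ref{l:order}, $T\toP\infty$. Hence $M_{k_0}(f_T)\toP c/(1+\rho)$ uniformly in $k_0<h$. Now \eqref{e:rep} reads
$$
\frac{R_{k_0,k}(n)}{g(n/k)}=\frac{k}{k-k_0}\cdot\frac{g(T)}{g(n/k)}\cdot M_{k_0}(f_T).
$$
The first factor tends to $1$ uniformly in $k_0<h$. The second tends to $1$ in probability, by \eqref{e:UCT} and $kT/n\toP1$. This proves \eqref{e:main}, and multiplying by $k^\delta g(n/k)\to A$ gives \eqref{e:BKS}.
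\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{c:clt}}]
Put $V_{k+1}=1$. By Lemma \ref{l:order}, $\log V_1,\dots,\log V_k$ are distributed as the decreasing order statistics of $k$ independent standard exponentials. Their normalized spacings $E_j=j\log(V_j/V_{j+1})$, $1\le j\le k$, are again independent standard exponentials (R\'enyi \cite{Renyi}). Summation by parts in \eqref{e:rep} gives
$$
\widehat\xi^*_{k_0,k}(n)=\frac{\xi}{k-k_0}\sum_{j=k_0+1}^kE_j .
$$
As $k-k_0\sim k$, the central limit theorem shows that $\sqrt k\,(\widehat\xi^*_{k_0,k}(n)-\xi)$ is asymptotically $N(0,\xi^2)$. It remains to apply \eqref{e:BKS} with $\delta=1/2$ and $h=k_0+1$.
\end{proof}

\end{document}
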